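# Sharp Width Thresholds for the Convex Reformulation of Denoising Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based diffusion models are trained by regressing a network onto the noise added to the data. Zhang and Pilanci showed that for a bias-free two-layer ReLU network this regression has the same value as a convex program, provided the width is of order $n^{d-1}$ for $n$ samples in dimension $d$. We determine how far the width can be reduced. For fixed $d\ge3$ and data with a density, the smallest width at which the two values agree is almost surely $(\frac{d}{2d-1}+o(1))n$. They agree up to $o(n)$ if and only if the width grows faster than $n/\log n$. The first threshold comes from a general interpolation theorem: on random inputs, a two-layer ReLU network with any number of outputs fits all labels with asymptotically one parameter per constraint.

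## 1 Introduction

A diffusion model generates samples by following an estimate of the score of a noisy version of the data distribution [2]. The estimate is usually obtained by denoising score matching [3]. Given samples $z_1,\dots,z_n\in\mathbb R^d$ and a noise level $\epsilon>0$, one draws independent standard Gaussian vectors $\delta_i$ and trains a network $f$ to minimize
$$\frac12\sum_{i=1}^n\Big\|f(z_i+\epsilon\delta_i)-\frac{\delta_i}{\epsilon}\Big\|^2. \tag{1}$$
The score estimate is then $-f$.

Zhang and Pilanci [1, Theorem 4.2] proved that for a two-layer ReLU network without biases or weight decay, the minimum of (1) is the value of a least squares problem. Their theorem needs $2Pd$ neurons, where the number $P$ of activation patterns has order $n^{d-1}$. Linear algebra reduces this to $n$. Below $n$, the hidden layer must itself be adapted to the noise. A score network has as many outputs as inputs, so half of its parameters are hidden weights, and a parameter count leaves room for about $n/2$ neurons. The interpolation results we know of lose a factor of at least two against that count, and therefore give nothing below $n$. This leads to our question:

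> **How many neurons does a two-layer score network need to reach the value of the convex program, exactly or approximately?**

We show that for $d\ge3$ the parameter count is asymptotically exact. We also show that approximate agreement has a different, sublinear threshold of order $n/\log n$. Both statements fail for $d=2$.

## 2 Background

Convex reformulations of two-layer ReLU networks originate with Pilanci and Ergen [4]. With weight decay and $k$ outputs they hold at widths of order $nk$ [5]. The bound $2Pd$ in [1] comes from the cone decomposition of [6]. Statistical rates for shallow score networks are studied in [7], and under-parameterization as a remedy for memorization is examined in [8].

Without weight decay, the width question is one of memory capacity. Consider $n$ points in general position in $\mathbb R^D$ and networks with biases. Baum [9] fits binary labels with $\lceil n/D\rceil$ threshold units. Bubeck, Eldan, Lee and Mikulincer [10] fit real labels with $4\lceil n/D\rceil$ ReLUs, and $n$ ReLUs always suffice [11]. For $k$ outputs this gives $\min\{n,4k\lceil n/D\rceil\}$ neurons. Madden and Thrampoulidis [12] reach about $2n/D$ for one output and a class of activations that excludes ReLU. For random inputs and fixed $D\ge2$, we obtain the optimal $(1+o(1))nk/(k+D)$. Appendix A compares the methods and credits the ideas we use.

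**Notation.** We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. A point $x\in\mathbb R^d$ with last coordinate $x^{(d)}\ne0$ is written $x=x^{(d)}(\bar x,1)$, where $\bar x\in\mathbb R^{d-1}$. In all limits $n\to\infty$, while the dimensions, the noise level and the distributions stay fixed.

## 3 Exact Fitting

We set up the problem in Section 3.1, state the thresholds in Section 3.2, and describe the construction in Section 3.3.

### 3.1 Denoising Problem and Neural Network Architectures

A network of width $m$ with $k$ outputs is a function
$$f(x)=\sum_{j=1}^m v_j(u_j^Tx)_+,\qquad u_j\in\mathbb R^d,\quad v_j\in\mathbb R^k.$$
In the denoising problem $k=d$, the $z_i$ are i.i.d. from $p_{\rm data}$, the inputs are $x_i=z_i+\epsilon\delta_i$, and the labels are $l_i=\delta_i/\epsilon$. Let $X$ and $L$ be the matrices with these rows, and let $p_m^*$ be the infimum of (1) at width $m$.

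Let $D_1,\dots,D_P$ list the matrices $\operatorname{diag}(\mathbf 1\{Xu\ge0\})$, $u\in\mathbb R^d$. The convex program of [1] is
$$p^*_{\rm cvx}=\min_{W_1,\dots,W_P}\frac12\Big\|\sum_{j=1}^PD_jXW_j-L\Big\|^2. \tag{2}$$
The outputs of any network have the form $\sum_jD_jXW_j$, so $p^*_{\rm cvx}\le p_m^*$. We study
$$m^*=\min\{m:\ p_m^*=p^*_{\rm cvx}\}.$$

Hidden features are vectors in $\mathbb R^n$, so more than $n$ neurons never help. For arbitrary data this is nearly tight, since alternating labels on collinear inputs need $n-2$ kinks.

### 3.2 Width Thresholds

**Multivariate Data.** Noisy inputs behave better than this worst case.

**Theorem 3.1.** *Let $d\ge3$ and let $p_{\rm data}$ have a density. Almost surely, $m^*\ge\frac{d}{2d-1}n$ for every $n$, and*
$$\frac{m^*}{n}\longrightarrow\frac{d}{2d-1}.$$

*Proof.* See Appendix B.2. ∎

The upper bound holds for all labels at once. Let $m_{\rm all}(X)$ be the smallest width at which every $L\in\mathbb R^{n\times k}$ is interpolated exactly.

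**Theorem 3.2.** *Let $d\ge3$ and $k\ge1$. Let $x_1,x_2,\dots$ be i.i.d., with $x_1^{(d)}\neq0$ almost surely, and suppose that $\bar x_1$ has a density on $\mathbb R^{d-1}$. Then almost surely*
$$\frac{m_{\rm all}(X)}{n}\longrightarrow\frac{k}{k+d-1}.$$

*Proof.* See Appendix B.3. ∎

A neuron has $k+d-1$ parameters up to rescaling, and there are $nk$ constraints. Thus only a vanishing fraction of the parameters is wasted.

The hypothesis holds whenever $x_1$ has a density. It also holds for $x_i=(\bar x_i,1)$, which describes networks with hidden biases on inputs with a density in $\mathbb R^D$, where $D=d-1\ge2$. Their threshold is therefore $(1+o(1))nk/(k+D)$. For one output this is asymptotic to $n/(D+1)$, less than a quarter of the bound in [10]. For a score network with biases it is asymptotic to $n/2$ in every dimension $D\ge2$.

**Planar Data.** The restriction on the dimension is necessary.

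**Theorem 3.3.** *Let $d=2$ and let $p_{\rm data}$ have a density. Then almost surely $\liminf m^*/n>2/3$.*

*Proof.* See Appendix B.4. ∎

### 3.3 The Interpolating Network

Suppose a network vanishes on the inputs and its outputs have a surjective Jacobian with respect to the parameters. Then it can be perturbed to fit all small labels, and rescaled to fit all labels. The usual way to obtain a vanishing network is to subtract a network from a copy of itself. The copy adds nothing to the rank, which costs a factor of two.

We use aliasing instead. If $\phi$ is a triangle wave of period $2$, then
$$\phi(y+2\xi)-\phi(y+4\xi)=0\qquad\text{whenever }\xi\in\mathbb Z.$$
The two waves have kinks in different directions, so both contribute to the rank. On a suitable finite block of points, almost none of their parameters are wasted.

A random sample contains many thin slabs whose points resemble this block after an affine change of coordinates. A hypergraph matching theorem then divides almost all of the sample into such blocks.

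## 4 Approximate Fitting

Almost surely $p^*_{\rm cvx}=0$, so $p_m^*/n$ is the gap per sample between the network and the convex program. Let
$$\sigma^2=\mathbb E\|l_1-\mathbb E[l_1\mid x_1]\|^2.$$
Then $\sigma^2/2$ is the population loss of the exact score.

**Theorem 4.1.** *Let $d\ge3$, let $p_{\rm data}$ have a density and a finite second moment, and let $m=m(n)$.*

*(a) If $m\log n/n\to\infty$, then $\mathbb E\,p_m^*/n\to0$.*

*(b) For every $C$ there is $c>0$ such that, if $m\le Cn/\log n$, then almost surely $\liminf p_m^*/n\ge c$.*

*(c) If $m\log n/n\to0$, then almost surely $\liminf p_m^*/n\ge\sigma^2/2$.*

*Proof.* See Appendix C. ∎

Well below $n/\log n$ neurons, no choice of weights improves asymptotically on the training loss of the exact score. Well above it, the network fits almost all of the noise while having far fewer parameters than samples. It does so by selecting slabs that contain about $\log n$ points with similar noise. The lower bounds also apply to (2) restricted to any $m$ patterns, even if these are chosen after seeing the labels.

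## 5 Conclusion and Future Work

For $d\ge3$, the width $2Pd$ in the convex reformulation of denoising score matching can be lowered to $(\frac d{2d-1}+o(1))n$ and no further. If an error of $o(n)$ is allowed, the threshold has order $n/\log n$.

Our results are asymptotic in fixed dimension, and we give no rate for the $o(1)$ term. The constructed weights can be very large, so the results do not address positive weight decay. We leave open whether Theorem 3.2 holds for all inputs in general position, or when $d$ grows with $n$.

# Appendix

## A More on Prior Work

The closest results are [10] and [12]. They hold at every sample size, for inputs in general position or for generic inputs, and they leave a constant factor open. Ours needs random inputs and large $n$, and determines the constant.

Isolating points in thin slabs is the idea of [9], adapted to ReLU in [10]. Passing from a surjective Jacobian to all labels at twice the width appears in [12], and for tensor ranks in [13]. In that setting the loss cannot always be removed. Ternary forms of degree $e$ have generic Waring rank asymptotic to $e^2/6$, but maximum rank asymptotic to $e^2/4$ [14]. Theorem 3.2 shows that ReLU networks on random inputs have no such gap.

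The generating functions in Lemma B.3 are a standard tool for line sums in discrete tomography [15]. The packing step uses Kahn's theorem [16]. A logarithmic gain over the number of parameters is known for the VC dimension, on specially constructed inputs [17, 18]. Theorem 4.1(a) obtains such a gain on i.i.d. data. Our lower bounds in Theorems 3.1, 3.2 and 4.1 use standard dimension and covering arguments.

## B Proof in Section 3

### B.1 Technical Lemmas

**Lemma B.1.** *Fix $n$ inputs. If $m(k+d-1)<nk$, the closure of the set of output matrices of width-$m$ networks is Lebesgue null in $\mathbb R^{n\times k}$. If a linear map may be added to the network, the same holds when $m(k+d-1)+kd<nk$.*

*Proof.* By homogeneity, the set is a semialgebraic image of $(S^{d-1}\times\mathbb R^k)^m$, or of its product with $\mathbb R^{k\times d}$. Semialgebraic images and closures do not increase dimension [19, Section 2.8]. ∎

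On points $(\bar x,1)$, a network takes the form $\bar f(\bar x)=\sum_jv_j(\ell_j(\bar x))_+$ with affine pre-activations $\ell_j$. Call it *balanced* if $\sum_jv_j\ell_j\equiv0$. Sums and affine changes of variable preserve this property. A balanced network vanishes wherever all the $\ell_j$ have the same sign. It also satisfies
$$f(x)=\tfrac12\sum_jv_j|u_j^Tx|=|x^{(d)}|\,\bar f(\bar x). \tag{3}$$

For finite $S\subset\mathbb R^{d-1}$, let $B(S)$ be the smallest width at which balanced networks interpolate all $\mathbb R^k$-valued labels on $S$. Write $\bar X=\{\bar x_1,\dots,\bar x_n\}$. If these points are distinct, (3) gives $m_{\rm all}(X)\le B(\bar X)$.

**Lemma B.2.** *$B(S)\le B(S\cup\{a\})\le B(S)+3$.*

*Proof.* The first inequality is immediate. For $a\notin S$, choose an affine function $h$ that vanishes at $a$ and nowhere on $S$. For small $\eta>0$, the balanced network $(h+\eta)_+-2h_++(h-\eta)_+$ vanishes on $S$ but not at $a$. A vector multiple of it corrects the label at $a$. ∎

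For $d\ge3$, write points of $\mathbb R^{d-1}$ as $(\xi,y)$, with $\xi\in\mathbb R^{d-2}$ and *height* $y\in\mathbb R$.

**Lemma B.3.** *Let $d\ge3$ and $\alpha>k/(k+d-1)$. There are $N\geq2$, points $a_1,\dots,a_N\in\mathbb R^{d-1}$ and constants $\tau\in(0,1)$ and $C$ with the following property. Whenever $\|a_i'-a_i\|_\infty\le\tau$ for all $i$, every choice of labels on $a_1',\dots,a_N'$ is interpolated by a balanced network of width at most $\alpha N$, whose pre-activations have the form*
$$y-b^T\xi-c,\qquad\|b\|,|c|\le C.$$

*Proof.* **Step 1: a network that vanishes on a block.** Let $Q=2(k+d-1)$, let $J$ be a large integer, and put $T=J+4kQ$. For $0<\eta<\frac12Q^{1-d}$, consider the $N=QJ$ points
$$a_{p,j}=(p,p^2,\dots,p^{d-2},\ j+\eta p^{d-1}),\qquad0\le p<Q,\quad1\le j\le J.$$
For $1\le r\le2k$, define
$$h_r(\xi,y)=y+2r\xi_1,\qquad\lambda_r(p,j)=j+2rp\in\{1,\dots,T\}.$$
We use the $2kT$ neurons $(h_r-t+\frac12)_+$, $1\le t\le T$. No pre-activation vanishes on the block. As functions of $(p,j)$, the neurons equal
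$$\psi_{r,t}=\mathbf 1\{\lambda_r\ge t\}\big(\lambda_r-t+\tfrac12+\eta p^{d-1}\big). \tag{4}$$

Put $\omega_1=1$ and $\omega_t=2(-1)^{t-1}$ for $t\ge2$. For $h\in[\frac12,T+\frac12]$,
$$\phi(h):=\sum_{t=1}^T\omega_t(h-t+\tfrac12)_+=\operatorname{dist}(h-\tfrac12,2\mathbb Z).$$
Let $f^0$ be the network whose $o$-th output is $\phi(h_{2o-1})-\phi(h_{2o})$, for $1\le o\le k$. At $a_{p,j}$ the two arguments lie in $[\frac12,T+\frac12]$ and differ by $2p$. Hence $f^0$ vanishes on the block.

**Step 2: its Jacobian is surjective.** Parametrize each neuron as $v(y-b^T\xi-c)_+$. Fix an output $o$, and call $r\in\{2o-1,2o\}$ its *own* directions. The range of the Jacobian at $f^0$ contains the following functions, placed in output $o$ with all other outputs zero:

- every $\psi_{r,t}$, obtained by varying $v$;
- $\mathbf 1\{\lambda_r\ge t\}p^s$ for own $r$ and $0\le s\le d-2$, obtained by varying $b$ and $c$, since $\omega_t\ne0$.

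For own $r$, the functions with $s=0$ span all functions of $\lambda_r$. Subtracting such a function from (4) and dividing by $\eta$ gives the case $s=d-1$ as well. So it suffices to show that the list
$$\{\mathbf 1\{\lambda_r=t\}p^s:\ r\text{ own},\ 1\le t\le T,\ 0\le s<d\}\ \cup\ \{\psi_{r,t}:\ r\text{ not own},\ 1\le t\le T\} \tag{5}$$
spans $\mathbb R^N$ for all small $\eta$. The list depends continuously on $\eta$, so it is enough to prove this at $\eta=0$. There, for each $r$, the $\psi_{r,t}$ span all functions of $\lambda_r$, by triangularity.

Let $\mu(p,j)$ be orthogonal to (5) at $\eta=0$. Fix $\zeta>1$ and set
$$G(w)=\sum_{p=0}^{Q-1}\Big(\sum_{j=1}^J\mu(p,j)\zeta^j\Big)w^p.$$
Then
$$\Big(w\frac{\partial}{\partial w}\Big)^sG\,\Big|_{w=\zeta^{2r}}=\sum_t\zeta^t\sum_{(p,j):\,\lambda_r(p,j)=t}\mu(p,j)p^s.$$
The right side is zero for $s<d$ when $r$ is own, and for $s=0$ otherwise. The points $\zeta^{2r}$ are distinct and nonzero. Thus $G$ has at least $2d+(2k-2)=Q$ zeros counted with multiplicity, and degree less than $Q$. So $G=0$ for every $\zeta>1$, which forces $\mu=0$. Fix $\eta>0$ small enough for all $k$ outputs.

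**Step 3: perturbation and balancing.** Let $F(\theta,a')$ be the output matrix of the network with parameters $\theta$ on the points $a'$. It is smooth near the parameters $\theta^0$ of $f^0$ and the block $a$. By Step 2, the map $(\theta,a')\mapsto(F(\theta,a'),a')$ is a submersion at $(\theta^0,a)$. Its value there is $(0,a)$.

Hence, for some $\tau\in(0,1)$, all sufficiently small labels on every $\tau$-perturbation of the block are attained with $\|\theta-\theta^0\|\le1$. Rescaling the output weights gives all labels.

Now add $d$ neurons with pre-activations $y-c_0$, $y-c_0-1$ and $y-\xi_s-c_0$ for $1\le s\le d-2$. For large $c_0$ they vanish on every perturbed block. Their pre-activations form a basis of the affine functions, so their output weights can be chosen to balance the network.

The width divided by $N$ is $(2k(J+4kQ)+d)/(QJ)$. This tends to $k/(k+d-1)$ as $J\to\infty$. ∎

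We use the following fractional form of the Frankl–Rödl–Pippenger theorem.

**Lemma B.4** (Kahn [16]). *For all $N\ge2$ and $\gamma>0$ there is $\kappa>0$ such that the following holds. Suppose the edges of a finite $N$-uniform hypergraph carry nonnegative weights with sum $W$. Suppose the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\kappa$. Then there are at least $(1-\gamma)W$ pairwise disjoint edges.*

### B.2 Proof of Theorem 3.1

The pair $(x_i,l_i)$ is an invertible linear image of $(z_i,\delta_i)$, so it has a density. The $\bar x_i$ are almost surely distinct. Lemma B.2 and (3) then give $p^*_{\rm cvx}=0$.

Conditionally on $X$, the matrix $L$ has a density. By Lemma B.1, almost surely $p_m^*>0$ whenever $m(2d-1)<nd$. The upper bound follows from $m^*\le m_{\rm all}(X)$ and Theorem 3.2 with $k=d$. ∎

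### B.3 Proof of Theorem 3.2

Lemma B.1 gives $m_{\rm all}(X)\ge nk/(k+d-1)$. For the upper bound, fix $\alpha>k/(k+d-1)$ and $\gamma\in(0,1)$. We prove
$$\limsup\mathbb E B(\bar X)/n\le\alpha+12\gamma. \tag{6}$$
This suffices. Changing one point changes $B$ by at most $3$, so McDiarmid's inequality and the Borel–Cantelli lemma give $B(\bar X)-\mathbb EB(\bar X)=o(n)$ almost surely.

Take $N,\tau,C$ and $a_i=(\xi^{(i)},y^{(i)})$ from Lemma B.3, and $\kappa$ from Lemma B.4.

**Step 1: reduction to a Poisson process.** Let $\rho$ be the density of $\bar x_1$. Choose a continuous, compactly supported density $\rho_1$ with $\|\rho-\rho_1\|_{L^1}\le\gamma$. For $h>0$, tile $\mathbb R^{d-1}$ by cubes $A=A'\times I$ of side $h\tau$, where $I$ is an interval of heights. Keep the finitely many cubes with $\pi_A:=\int_A\rho_1>0$.

Define a density $\rho_2$ by choosing a *type* $(A,i)$, $1\le i\le N$, with probability $\pi_A/N$, and then a uniform point of $(A'+h\xi^{(i)})\times I$. Uniform continuity gives $\rho_2\to\rho_1$ in $L^1$ as $h\to0$. Fix $h$ with $\|\rho-\rho_2\|_{L^1}\le2\gamma$, and let $R_0$ bound $\|\xi\|$ on the support of $\rho_2$.

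Let $\Pi$ consist of a Poisson$(n)$ number of independent typed points drawn in this way. It can be coupled with $\bar X$ so that $\mathbb E|\bar X\setminus\Pi|\le\gamma n+\sqrt n$. By Lemma B.2,
$$\mathbb EB(\bar X)\le\mathbb EB(\Pi)+3\gamma n+3\sqrt n. \tag{7}$$

Multiply all heights by $n$, which does not change $B(\Pi)$. The points of type $(A,i)$ now form a homogeneous Poisson process on $(A'+h\xi^{(i)})\times nI$, with $\nu_A=\pi_A/(Nh\tau)$ points per unit height on average. Different types are independent. Let $\Lambda_I$ be the total rate per unit height in the *layer* $\mathbb R^{d-2}\times nI$. These rates do not depend on $n$.

**Step 2: a hypergraph of blocks.** Let $o_A$ be the lower corner of $A'$. Choose $H>\max_i|y^{(i)}|+1$ such that
$$H>C(\|\xi-o_A\|/h+1)\qquad\text{for all }A\text{ and all }\|\xi\|\le R_0.$$
Let $R$ and $K$ be large integers, chosen below independently of $n$. For a slope $s\in\{K,2K,\dots,RK\}$ and $t\in\tau\mathbb Z$, define the slab
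$$\Sigma_{s,t}=\{(\xi,y):\ \|\xi\|\le R_0,\ |y-s\xi_1-t|\le H\}.$$

Call $(A,s,t)$ *successful* if $\Sigma_{s,t}$ contains exactly $N$ points of $\Pi$, they have types $(A,1),\dots,(A,N)$, and the point of type $(A,i)$ satisfies
$$y-s\xi_1-t\in[y^{(i)},y^{(i)}+\tau). \tag{8}$$
These $N$ points then form an edge.

The affine map $(\xi,y)\mapsto((\xi-o_A)/h,\ y-s\xi_1-t)$ sends this edge to a $\tau$-perturbation of the block. Compose it with a network from Lemma B.3. At any point of $\Pi$ outside the slab, all pre-activations have the same sign, by the choice of $H$. Therefore **any labels on an edge are fitted by a balanced network of width at most $\alpha N$ that vanishes on the rest of $\Pi$.**

Give the edge weight $1/(Rq_A)$, where
$$q_A=(\tau\nu_A)^{N-1}e^{-2H\Lambda_I}.$$
If an edge arises more than once, add its weights. The number $q=\min_Aq_A>0$ does not depend on $R$, $K$ or $n$. Let $\deg(x)$ be the total weight of the edges through $x$.

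**Step 3: most degrees are close to one.** A point $x$ of type $(A,i)$ satisfies (8) for exactly one $t$ at each slope. It therefore has $R$ candidate slabs, and $\deg(x)\le1/q$.

Call $x$ *interior* if its height is more than $2H+2RKR_0$ from both ends of its layer. Its candidate slabs then lie within that layer. The expected number of non-interior points is $O(1)$.

By the Mecke formula, expected sums over points of $\Pi$ can be computed by adding a fixed typed point $x$ to an independent copy of $\Pi$. Let $x$ be interior, and let $E_s$ be the event that its candidate at slope $s$ is successful. The slab has Poisson mean $2H\Lambda_I$. Each of the other $N-1$ required typed regions has mean $\tau\nu_A$. Hence $\Pr(E_s)=q_A$ and $\mathbb E\deg(x)=1$.

A point $x'$ in two candidate slabs of $x$ satisfies $|(y'-y)-s(\xi_1'-\xi_1)|\le2H$ for two slopes that differ by at least $K$. So $|\xi'_1-\xi_1|\le4H/K$. The intensity is bounded, so the intersection of the two slabs has Poisson mean at most $C'/K$, with $C'$ independent of $R$, $K$ and $n$.

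Evaluate $E_{s'}$ after deleting the points other than $x$ in this intersection. The resulting event is independent of $E_s$, and differs from $E_{s'}$ with probability at most $C'/K$. Consequently,
$$\operatorname{Var}\deg(x)\le\frac1{Rq}+\frac{C'}{Kq^2}.$$

Call $x$ *good* if it is interior, $\deg(x)\le1+\gamma$, and no other point lies in two of its candidate slabs. Otherwise call it *bad*. An interior point is bad with probability at most
$$\gamma^{-2}\operatorname{Var}\deg(x)+R^2C'/K.$$
By Cauchy–Schwarz, we can choose first $R$ and then $K$ so that $1/(Rq)\le\kappa$ and, uniformly over interior $x$,
$$\mathbb E[\deg(x)\mathbf 1\{x\text{ is bad}\}]\le\gamma/N. \tag{9}$$

**Step 4: packing.** The total edge weight is $N^{-1}\sum_x\deg(x)$, with expectation at least $n/N-O(1)$. Delete every edge containing a bad point. By (9), this removes expected weight at most $\gamma n/N+O(1)$. Divide the remaining weights by $1+\gamma$.

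Every vertex now has weight at most $1$. Two good points share at most one successful triple, so every pair has weight at most $1/(Rq)\le\kappa$. Lemma B.4 gives disjoint edges that cover, in expectation, at least
$$\frac{(1-\gamma)^2}{1+\gamma}n-O(1)\ge(1-3\gamma)n-O(1)$$
points.

Sum the networks of these edges, and treat the uncovered points with Lemma B.2. This gives $\mathbb EB(\Pi)\le\alpha n+9\gamma n+O(1)$. Together with (7), it proves (6). ∎

### B.4 Proof of Theorem 3.3

Put $t_i=\bar x_i\in\mathbb R$, with density $\rho$, and $b_i=l_i^{(1)}/|x_i^{(2)}|$. On the event $x_i^{(2)}>0$, which has positive probability, $(t_i,b_i)$ has a density. Every law with a density has positive mass on both sides of some rational number. So there is a rational $c$ for which the sub-densities $\rho_\pm$ of $t_i$ on the events $\{x_i^{(2)}>0,\ \pm(b_i-c)>0\}$ are both positive on a set of positive measure.

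Split each interval $[j/n,(j+1)/n)$ into $14$ equal parts. Call it a *zigzag* if each part contains exactly one $t_i$, all $14$ of these samples have $x_i^{(2)}>0$, and the signs of $b_i-c$ are $+,-,+,\dots$ from left to right. Let $G$ be the number of zigzags. Lebesgue differentiation and Fatou's lemma give
$$\liminf\mathbb EG/n\ge\int(\rho_+\rho_-/14^2)^7e^{-\rho}\,dt>0.$$
Changing one sample changes $G$ by at most $2$. Hence $\liminf G/n>0$ almost surely.

Suppose $p_m^*=0$, and take width-$m$ networks whose outputs converge to $L$. Eventually the first output of $\bar f$ has at least $12$ kinks inside every zigzag.

Write the network as a linear map plus $\frac12\sum_jv_j|u_j^Tx|$. A term with its kink at $e\in(a,b)$ is a vector multiple of $|x^{(2)}|\,|t-e|$. For $t\notin(a,b)$, the function $|t-e|$ is a fixed convex combination of $|t-a|$ and $|t-b|$. So all terms with kinks inside a zigzag can be replaced by two, without changing the outputs outside it.

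Thus the remaining $n-14G$ labels are limits of outputs of networks of width $m-10G$ plus a linear map. Almost surely the conclusion of Lemma B.1 holds for all subsets of the sample simultaneously. Therefore
$$3(m-10G)+4\ge2(n-14G),$$
that is, $3m\ge2n+2G-4$. Since $p^*_{\rm cvx}=0$ as in Appendix B.2, the theorem follows. ∎

## C Proof in Section 4

### C.1 Proof of Theorem 4.1(a)

**Step 1: reduction to simple targets.** Realize $(x_i,l_i)$ as a measurable function of $(\bar x_i,U_i)$, where $U_i$ is uniform on $[0,1]$ and independent of $\bar x_i$. Put $w_i=|x_i^{(d)}|$, so that $\mathbb Ew_1^2<\infty$. Let $\mathcal H$ be the Hilbert space of scalar functions $F(\bar x,U)$ with squared norm $\mathbb E[w_1^2F(\bar x_1,U_1)^2]$.

Let $\mathcal A$ consist of those $F\in\mathcal H$ for which
$$\inf_C\ \limsup_n\ \mathbb E\inf_{\bar f}\frac1n\sum_iw_i^2\big(\bar f(\bar x_i)-F(\bar x_i,U_i)\big)^2=0,$$
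where $\bar f$ ranges over balanced scalar networks of width at most $Cn/\log n$. Widths add under sums, so the triangle inequality shows that $\mathcal A$ is a closed linear subspace.

Each coordinate of $l_1/w_1$ belongs to $\mathcal H$. By (3), it suffices to prove $\mathcal A=\mathcal H$. By uniqueness of Fourier transforms of finite measures, the functions
$$F(\bar x,U)=\varphi(u^T\bar x)\,\mathbf 1\{U\le\theta\}$$
span a dense subspace. Here $\|u\|=1$, $\theta\in(0,1)$, and $\varphi$ is a sine or cosine of arbitrary frequency. Fix such an $F$.

**Step 2: selecting slabs.** Fix $b,\Lambda\ge1$ and let $E=\{\bar x:\|\bar x\|\le b,\ \rho(\bar x)\le b\}$, where $\rho$ is the density of $\bar x_1$. Call the sample points in $E$ *regular*. Put
$$g=\Big\lfloor\frac{\log n}{10\log(1/\theta)}\Big\rfloor,\qquad R=\lceil\Lambda\theta^{-g}\rceil,\qquad\Delta=\frac{\beta g}n,$$
where $\beta>0$ is a small constant. Both $R$ and $\theta^{-g}$ have order $n^{1/10}$.

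Since $d-1\ge2$, there is a unit vector $u'\perp u$. Let $u_r=u+rn^{-1/4}u'$ for $1\le r\le R$, and consider the slabs
$$S_{r,j}=\{\bar x:\ j\Delta\le u_r^T\bar x<(j+1)\Delta\}$$
that meet $E$. There are $O(R/\Delta)$ of them.

*Select* a slab if it contains $s\le g$ regular points, all of them have $U_i\le\theta$, and an independent coin with success probability $\theta^{g-s}$ succeeds. Each slab is selected with probability at most $\theta^g$. On a finite set, the indicator of a slab equals a balanced trapezoid with four neurons. So on the sample,
$$\bar f=\frac1{R\theta^{g-1}}\sum_{S_{r,j}\text{ selected}}\varphi(j\Delta)\,\mathbf 1_{S_{r,j}}$$
is a balanced network. Its expected width is $O(R\theta^g/\Delta)=O(n/\log n)$.

**Step 3: the error at one point.** Condition on $(\bar x_1,U_1)$. Let $\mathcal G$ be the event that every slab through $\bar x_1$ contains fewer than $g$ other regular points, and that no other regular point lies in two of these slabs.

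A slab meets $E$ in probability mass at most $C_b\Delta$. It therefore contains $g$ other regular points with probability at most $(eC_b\beta)^g$. Choose $\beta$ so that $eC_b\beta\le\theta^{10}$, which makes this probability $O(1/n)$. The intersection of $E$ with two slabs of different directions has mass $O(\Delta^2n^{1/4})$. Hence, uniformly in the conditioning,
$$\Pr(\mathcal G^c)=O(R/n+R^2n^{5/4}\Delta^2)=O(n^{-1/2}).$$

Let $Z$ be the number of selected slabs through $\bar x_1$, divided by $R\theta^{g-1}$. Always $|\bar f(\bar x_1)|\le Z=O(n^{1/10})$. Thus $\mathcal G^c$ contributes $o(1)$ to the conditional mean squared error.

On $\mathcal G$, given all the $\bar x_i$ and $U_1$, the slabs through $\bar x_1$ are selected independently. There are three cases.

- If $\bar x_1\in E$ and $U_1>\theta$, none is selected, and $\bar f(\bar x_1)=F(\bar x_1,U_1)=0$.
- If $\bar x_1\in E$ and $U_1\le\theta$, each of the $R$ slabs is selected with probability $\theta^{g-1}$. So $Z$ has mean $1$ and variance at most $1/\Lambda$. Since $\Delta\to0$ and $\max_r\|u_r-u\|\to0$, we have $\bar f(\bar x_1)=(\varphi(u^T\bar x_1)+o(1))Z$ uniformly.
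- If $\bar x_1\notin E$, each slab is selected with probability at most $\theta^g$. So $\mathbb EZ^2\le2$, and the mean squared error is at most $6$.

It follows that
$$\limsup_n\mathbb E\big[w_1^2(\bar f(\bar x_1)-F(\bar x_1,U_1))^2\big]\le\frac{\mathbb Ew_1^2}{\Lambda}+6\,\mathbb E[w_1^2\mathbf 1\{\bar x_1\notin E\}].$$
The right side is arbitrarily small for large $\Lambda$ and $b$.

By Markov's inequality, the width exceeds $Cn/\log n$ with probability $O(1/C)$. On that event use the zero network instead. Its error is at most $n^{-1}\sum_iw_i^2$, which is uniformly integrable, so this contribution vanishes as $C\to\infty$. Hence $F\in\mathcal A$. ∎

### C.2 Proof of Theorem 4.1(b) and (c)

Condition on $X$. The outputs of a width-$m$ network lie in a subspace
$$\mathcal V=\Big\{\sum_{r=1}^mD_{j_r}XW_r:\ W_r\in\mathbb R^{d\times d}\Big\}$$
of dimension at most $md^2$. Sauer's lemma gives $P\le(n+1)^d$, so there are at most $(n+1)^{dm}$ such subspaces.

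**Part (b).** Almost surely $\|L\|\le b\sqrt n$ eventually, where $b=1+\sqrt d/\epsilon$. For $\gamma\in(0,1)$, let
$$\omega_\gamma(x)=\sup_a\Pr(\|l_1-a\|\le4\gamma\mid x_1=x).$$
The conditional law has a density, so $\omega_\gamma(x_1)\to0$ almost surely as $\gamma\to0$. Given $\eta\in(0,1)$, choose $\gamma$ with $\Pr(\omega_\gamma(x_1)>\eta)<1/8$. Almost surely, for large $n$, at most $n/4$ indices have $\omega_\gamma(x_i)>\eta$.

In each $\mathcal V$, take a $\gamma\sqrt n$-net of the ball of radius $(b+1)\sqrt n$. It has $e^{o(n)}$ elements. If $\|L\|\le b\sqrt n$ and $\operatorname{dist}(L,\mathcal V)\le\gamma\sqrt n$, some net element $Y$ satisfies $\|L-Y\|\le2\gamma\sqrt n$. Then at most $n/4$ rows of $L-Y$ have norm above $4\gamma$. So at least $n/2$ indices satisfy both $\omega_\gamma(x_i)\le\eta$ and $\|l_i-Y_i\|\le4\gamma$.

For fixed $Y$, this has conditional probability at most $2^n\eta^{n/2}$. The union bound is $e^{(Cd+o(1))n}2^n\eta^{n/2}$, which is summable for small $\eta$. Hence almost surely $p_m^*\ge\gamma^2n/2$ eventually.

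**Part (c).** Add the matrix $\mathbb E[L\mid X]$ to the span of each $\mathcal V$, and put $Z=L-\mathbb E[L\mid X]$. Then
$$\sqrt{2p_m^*}\ge\min_{\mathcal V}\operatorname{dist}(Z,\mathcal V).$$
Fix $\gamma>0$. Define $Z'$ in the same way as $Z$ from the truncated labels $l_i\mathbf 1\{\|l_i\|\le b\}$, with $b$ so large that $\mathbb E\|Z_1-Z_1'\|^2\le\gamma^2$. Given $X$, the rows of $Z'$ are independent, centered and bounded by $2b$.

Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of each $\mathcal V$. The probability that the projection of $Z'$ onto some $\mathcal V$ has norm above $\gamma\sqrt n$ is at most
$$(n+1)^{dm}\,5^{md^2+1}\,e^{-\gamma^2n/(32b^2)}.$$
This is summable because $m\log n=o(n)$. Therefore, almost surely for large $n$,
$$\sqrt{2p_m^*}\ge\|Z\|-\|Z-Z'\|-\gamma\sqrt n.$$
The law of large numbers gives $\liminf\sqrt{2p_m^*/n}\ge\sigma-2\gamma$. Letting $\gamma\to0$ completes the proof. ∎

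For $d=2$, we have $P\le4n+1$. The number of sets of at most $m$ patterns is then $e^{o(n)}$ whenever $m=o(n)$. The proof of (c) applies to all such widths, so part (a) fails in the plane.
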